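# Pricing to a Pool at Every Monitoring Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of Cui, Jia and Lavastida, $n$ unit-demand customers check a posted price at Poisson rate $\lambda$ and leave once they buy. For $k$ prices and a fixed, known $\lambda$, those authors proved a regret bound of $\tilde O(k^{3/4}n^{3/4})$, later improved to $\tilde O(k^{2/3}n^{2/3})$. We give a policy with regret

$$\tilde O\Big(\min\Big\{\sqrt{kne^{\lambda}},\ n^{2/3},\ n/\lambda\Big\}\Big)$$

for *all* $n$, $k$ and $\lambda$, where the hidden factor is an absolute constant times a power of $\log n$. The $\tilde O(n^{2/3})$ guarantee also holds when $\lambda$ is *unknown*. For every $\lambda\ge 8$, we construct a price set on which the displayed bound is tight. In particular, four prices already force regret $\Omega(n^{2/3})$ at $\lambda=\frac13\log n$.

## 1 Introduction

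A seller who launches a product to a finite audience faces a market that changes with every sale. [Cui et al., 2023a] formalized this as the **pool** model. Each customer has a private valuation, checks the price at random times, and buys the first time she finds it acceptable.

Their main learning result (Theorem 4.2 there) is a policy with regret $\tilde O(k^{3/4}n^{3/4})$ against the best non-adaptive policy that knows the valuations. A revised version [Cui et al., 2023b] obtains $\tilde O(k^{2/3}n^{2/3})$, the best published bound that we know of.

Both results treat the monitoring rate $\lambda$ as a known constant. Yet $\lambda$ is the expected number of times a customer looks at the price in a whole season. It can be large, and it is not revealed directly by sales. One might expect frequent monitoring to make learning easier, since sales data arrive faster.

We show that it first makes learning *harder*. A large group of customers can **screen** a small group with lower valuations, whose purchases are lost in the noise of the large group's purchases. When $\lambda$ is large, there is time to exhaust the large group, so the small group affects how long the high prices should be held. But the seller cannot see the small group cheaply until that decision has been made.

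### 1.1 Our Contribution

1. **A Regret Bound for All Rates** (Theorem 4.1).

   a) **Known Rate.** We achieve regret $\tilde O(\min\{\sqrt{kne^\lambda},n^{2/3},n/\lambda\})$, with no hidden dependence on $k$ or $\lambda$.

   b) **Unknown Rate.** One policy that is not given $\lambda$ has regret $\tilde O(n^{2/3})$ for every $k$ and $\lambda$. Handling unknown $\lambda$ is the second open problem in [Cui et al., 2023a].

2. **Lower Bounds via Screening** (Theorem 5.1). Regret lower bounds are the first open problem in that paper. Ours determine the minimax regret, for the worst set of $k$ prices, in three regimes with $\lambda\ge8$.

   | Monitoring rate | Number of prices | Minimax regret |
   |---|---|---|
   | $\lambda\le\frac13\log n$ | any constant $k\ge4$ | $\tilde\Theta(\sqrt{ne^\lambda})$ |
   | $\frac13\log n\le\lambda\le n^{1/3}$ | any $k\ge\lambda$ | $\tilde\Theta(n^{2/3})$ |
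   | $\lambda\ge n^{1/3}$ | any $k\ge\lambda$ | $\Theta(n/\lambda)$ |

   In particular, no bound of the form $\mathrm{poly}(k,\lambda)\,n^{\alpha}$ with $\alpha<2/3$ is possible.

3. **An Index Form of the Optimal Markdown** (Proposition 2.2). The optimal markdown is greedy once a single number, the value of time, is fixed. Our policy learns this number from a few short price ranges sampled at several resolutions, without estimating the whole demand curve.

### 1.2 Literature Review

**Learning in a Finite Market.** The model, the benchmark and the revenue formula (1) are due to [Cui et al., 2023a], and the concavity of that formula to [Cui et al., 2023b]. [Agrawal et al., 2021] obtain the exponent $2/3$ for a different, parametric finite-market model based on Bass diffusion.

**Bandits and Resource Constraints.** For i.i.d. customers, [Kleinberg and Leighton, 2003] introduced the approach of running a bandit algorithm on a price grid. We use such a grid together with upper confidence bounds [Auer et al., 2002]. Charging for a scarce resource through a multiplier is standard [Gallego and van Ryzin, 1994; Badanidiyuru et al., 2018], as is periodic re-solving [Jasin and Kumar, 2012]. In our problem the resource is time, and each sale changes the demand at other prices in an unobserved way.

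**Multilevel Estimation.** Section 4.5 adapts the telescoping idea of multilevel Monte Carlo [Giles, 2008]. We use nested samples so that it tolerates dependent, biased measurements.

## 2 Model and Preliminaries

The price set is $\mathcal P=\{v_1>\dots>v_k\}\subset[0,1]$. Put $v_{k+1}=0$ and $g_j=v_j-v_{j+1}$. Of the $n\ge2$ customers, $n_i$ have valuation $v_i$ (*type* $i$). Each customer *visits* at the points of an independent rate-$\lambda$ Poisson process on $[0,1]$. She buys one unit at her first visit at which the price is at most her valuation. For the analysis, her visits continue after she buys.

**Policy.** The seller knows $n$ and $\mathcal P$. A policy chooses the price $X_u\in\mathcal P$ from the sale times before $u$ and private randomness. As in the algorithm of [Cui et al., 2023a], visits without a sale are not observed.

**Definition 2.1 (Regret).** The regret of a policy is the maximum, over $(n_i)$ with sum $n$, of the expected revenue of the best deterministic price path for $(n_i)$ minus the expected revenue of the policy.

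**Conventions.** We rescale time so that the visit rate is $1$ and the horizon is $\lambda$. Let $\ell=\log n$. The symbols $O,\lesssim,\gtrsim,\asymp$ hide absolute constants only. In the upper bounds we may assume that $n$ exceeds an absolute constant. The *demand curve* $N(q)$ is the number of customers with valuation at least $q$.

### 2.1 Optimization Under Known Demand

Suppose a deterministic path spends time $t_j$ at $v_j$, and write $t[i,j]=t_i+\dots+t_j$. A type-$i$ customer pays at least $v_j$ only if she visits while the price is in $[v_j,v_i]$. For a *markdown*, meaning a non-increasing path, this condition is also sufficient. So the expected revenue is at most

$$\mathrm{Rev}(t,N)=\sum_{i\le j}n_ig_j\big(1-e^{-t[i,j]}\big),\tag{1}$$

with equality for a markdown. Let $V(N,T)$ be the maximum of (1) over $t\ge0$ with $\sum_jt_j=T$. The benchmark is $V(N,\lambda)$.

The coefficient of $n_i$ in (1) lies in $[0,1]$ and is non-increasing in $i$. Hence $V$ is monotone in $N$, and removing a customer lowers it by at most $1$. Also by (1), $V$ is non-decreasing and $n$-Lipschitz in $T$, and $V(N,aT)\le aV(N,T)$ for $a\ge1$.

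Now charge $c>0$ per unit of time. Define the *index* after $D\ge 0$ sales by

$$I_c(D)=\max\Big\{0,\ \max_{q\in\mathcal P:\,N(q)>D}\Big(q-\frac{c}{N(q)-D}\Big)\Big\}.$$

It is continuous and non-increasing in $D$, with values in $[0,1]$. Let $\tau_c(D)=1/(N(q)-D)$ for the maximizing $q$ if $I_c(D)>0$, and $\tau_c(D)=0$ otherwise. Set

$$L_c^J=\int_0^JI_c(D)\,dD,\qquad T_c^J=\int_0^J\tau_c(D)\,dD,\qquad L_c=L_c^\infty,\qquad T_c=T_c^\infty .$$

We call $T_c$ the *duration*. Since $I_c(D)$ is a maximum of affine functions of $c$, the function $\tau_c(D)$ is non-increasing in $c$, and

$$I_{c'}(D)\ge I_c(D)-(c'-c)\tau_c(D).\tag{2}$$

**Proposition 2.2 (Index Form).** *A markdown of length $t$, with expected revenue $R$ and expected sales $S$, satisfies $R-ct\le L_c^S$. Moreover, $V(N,T)\le L_c+cT$, with equality at $T=T_c$.*

*Proof.* While a markdown posts $q$, all earlier buyers have valuation at least $q$. Expected cumulative sales therefore obey $D'=N(q)-D$. Changing variables from time to $D$ gives the first claim, and hence the bound on $V$.

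Let $q>q'$. If $N(q)\ge N(q')$, then $q'$ is never a maximizer. Otherwise, the index term of $q$ minus that of $q'$ is strictly decreasing in $D$. So the maximizer is non-increasing in $D$, and unique except at finitely many $D$. Posting it until the index reaches zero is a markdown with length $T_c$ and revenue $L_c+cT_c$. ∎

### 2.2 Sensitivity of the Duration

The definitions above make sense for any function $N:\mathcal P\to[0,n]$, monotone or not. Let $M=\max_q qN(q)$, so that $T_c>0$ exactly when $c<M$.

**Lemma 2.3 (Sensitivity).** *The duration is continuous in $(c,N)$. For $c\ge1$ the following hold.*

*(i) On $c<M$, it is piecewise smooth in $c$, and*

$$\max\Big\{1,\frac{T_c+2}{2\ell}\Big\}\le-\frac{dT_c}{d\log c}\le\ell\,(T_c+2).$$

*In particular, $T_c\ge\log(M/c)$.*

*(ii) If $q|\hat N(q)-N(q)|\le\eta$ for all $q$, then $\big|\log\frac{T_c(\hat N)+2}{T_c(N)+2}\big|\le 2\ell\eta/c$.*

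*Proof.* We have $\tau_c\le1/c$, and ties occur at finitely many $D$. Continuity follows by dominated convergence.

Let $q_1>\dots>q_r$ be the successive maximizers, with $q_i$ used on $(D_{i-1},D_i)$ and $D_0=0$. This list is determined by semialgebraic conditions, so it changes finitely often along any segment in $(c,N)$. It therefore suffices to differentiate with the list fixed.

Put $y_i=N(q_i)$, $a_i=y_i-D_i$, $a_i'=y_{i+1}-D_i$ and $a_0=0$. Continuity of $I_c$ gives $a_r=c/q_r$, and $c/a_i-c/a_i'=q_i-q_{i+1}$ for $1\le i<r$. Multiplying the last equation by $a_i'-a_i=y_{i+1}-y_i$ shows that

$$z_i:=\log\frac{a_i'}{a_i}=f\Big(\frac{(y_{i+1}-y_i)(q_i-q_{i+1})}{c}\Big),\qquad f(x):=2\,\mathrm{arsinh}\frac{\sqrt x}{2}.$$

Note that $xf'(x)=\tanh(f(x)/2)=\sqrt{x/(x+4)}$. The time spent at $q_i$ is $t_i=\log(a'_{i-1}/a_i)$, so

$$T_c=\log\frac{y_1q_r}{c}+\sum_{i<r}z_i.\tag{3}$$

For $i\ge1$ we have $a_i\ge c/q_i\ge1$, and all $a_i,a_i'$ are at most $n$. Hence $z_i\le\ell$ and $|\sum_i z_i-T_c|\le\ell$.

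(i) By (3), $-dT_c/d\log c=1+\sum_i\tanh(z_i/2)$. Now use $z/(z+2)\le\tanh(z/2)\le z/2$.

(ii) By (3), $\partial T_c/\partial y_i=\gamma_{i-1}-\gamma_i$, where $\gamma_i=1/(a_i+a_i')$ for $0\le i<r$ and $\gamma_r=0$. Both $\gamma_{i-1}$ and $\gamma_i$ are at most $1/a_i\le q_i/c$. Thus

$$\sum_i\frac1{q_i}\Big|\frac{\partial T_c}{\partial y_i}\Big|\le\frac1c\sum_i\frac{|\gamma_{i-1}-\gamma_i|}{\max\{\gamma_{i-1},\gamma_i\}}.$$

The first and last fractions are at most $1$. Every other one is at most $|\log(\gamma_i/\gamma_{i-1})|\le z_{i-1}+t_i+z_i$. Their sum is therefore at most $3T_c+2\ell+2\le2\ell(T_c+2)$. Integrate along the segment from $N$ to $\hat N$. ∎

## 3 A Non-adaptive Policy for Frequent Monitoring

For very large $\lambda$, no learning is needed. The competitive policy of [Cui et al., 2023a] allocates time in proportion to relative price gaps. We use absolute gaps instead.

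**Proposition 3.1 (Linear Markdown).** *The markdown that spends a fraction $g_j/v_1$ of the horizon at $v_j$ has regret at most $n/\lambda$.*

*Proof.* No policy collects more than $v_i$ from a type-$i$ customer. By (1), this markdown falls short of $v_i$ by at most

$$\sum_{j\ge i}g_je^{-\lambda(v_i-v_{j+1})}\le\int_0^{v_i}e^{-\lambda(v_i-x)}\,dx\le\frac1\lambda.\qquad∎$$

## 4 Low-Regret Adaptive Policy

**Theorem 4.1 (Regret at Every Rate).** *There is an absolute constant $C$ such that, for all $n$, $\mathcal P$ and $\lambda>0$:*

*(a) a policy that knows $\lambda$ has regret at most $C\log^{17}n\cdot\min\{\sqrt{kne^\lambda},\,n^{2/3},\,n/\lambda\}$;*

*(b) a policy that does not know $\lambda$ has regret at most $Cn^{2/3}\log^{17}n$.*

We derive this from a guarantee in two settings. In each, $\rho$ is the target regret, at most $n$ customers are present, and the true visit rate on the seller's clock is $\nu$.

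* **Few prices:** $ke^\lambda\le n^{1/3}$, the horizon is $\lambda$, $\nu=1$, and $\rho=\sqrt{kne^\lambda}$.
* **General:** $k\le n^{1/3}+2$, the horizon is at most $n^{1/3}$, $|\nu-1|\le n^{-1/3}$ with $\nu$ unknown, and $\rho=n^{2/3}$.

Write $s=\rho/n$. In both settings, $\sqrt{kn}\lesssim\rho\le n^{2/3}$ and $|\nu-1|\le s$. The quantities $V,L_c,T_c$ always refer to rate $1$.

**Proposition 4.2 (Core Guarantee).** *In either setting, starting from demand curve $N$ and horizon $T$, Algorithm 1 below earns at least $V(N,T)-O(\rho\ell^{17})$ in expectation.*

*Proof of Theorem 4.1.* (a) If $\lambda\ge n^{1/3}$, use Proposition 3.1. If $ke^\lambda\le n^{1/3}$, use the few-prices setting.

Otherwise, let $K=\lceil n^{1/3}\rceil$. Keep the lowest price in each interval $[i/K,(i+1)/K)$, and round prices and valuations down to the kept prices. After rounding a markdown, each customer pays at least $x-1/K$ with no smaller probability than she previously paid at least $x$. So $V$ falls by at most $n/K\le n^{2/3}$, and the general setting applies.

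(b) Let $\rho=n^{2/3}$. On the original clock, post $v_k$ until $m=\lceil\rho\ell^2\rceil$ sales have occurred, at a time $t_0$ that may exceed $1$. With $J_u$ the number of sales by time $u$, put

$$\hat\lambda=m\Big/\int_0^{t_0}(n-J_u)\,du .$$

Then $\nu=\lambda/\hat\lambda$ is the mean of $m$ independent standard exponentials. With probability $1-O(1/n)$, we have $|\nu-1|\le n^{-1/3}$, and hence $\lambda t_0\le4m/n$.

If $t_0\ge1$, the benchmark is at most $n\lambda\le4m$. Otherwise, this step lowers $V$ by at most $m+n\lambda t_0\le5m$. Let $T=\hat\lambda(1-t_0)$. If $T>n^{1/3}$, finish with Proposition 3.1. If not, round the prices as above and use the general setting on the clock scaled by $\hat\lambda$. This suffices because $V(N,\nu T)\le V(N,T)+\rho$. ∎

### 4.1 The Policy

The policy runs in stages, each using half of the remaining time. Within a stage, time is measured from the start of the stage, and $N$ and $T$ are the demand curve and the remaining time at that start. The quantities $I_c,L_c,T_c$ refer to this $N$. Let $N_u$ be the demand curve at time $u$, and $J_u$ the number of sales so far in the stage. Put

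$$H=T+2,\qquad c_{\min}=\frac{\rho\ell^{16}}{H},\qquad \varepsilon=\varepsilon(c)=\sqrt{\frac{\rho\ell^{12}}{cH}} .$$

Then $2\le c_{\min}\le n$, and $\ell^6n^{-1/2}\le\varepsilon\le\ell^{-2}$ for $c\in[c_{\min},n]$.

In the earning phase, let $t_q$ and $m_q$ be the time spent and the sales made at $q$ so far in that phase. Let $\bar J_q$ be the average of $J$ over that time. Define

$$U_u(q)=\min\Big\{n,\ \frac{m_q+\beta(m_q)}{t_q}+\bar J_q-J_u\Big\},\qquad \beta(m)=\ell^2\Big(sm+\frac1s\Big),$$

with $U_u(q)=n$ if $t_q=0$.

> **Algorithm 1: Staged Index Policy.** While the remaining time $T$ is at least $4s$, run the following stage.
>
> **Learning phase** (time $0$ to $s$). Start with $[c^-,c^+]=[c_{\min},n]$. While $c^+>(1+1/n)c^-$ and time remains, form an estimate $\hat T_c$ at $c=\sqrt{c^-c^+}$. If $\hat T_c\ge T+2\varepsilon(c)H$, call $c$ *long* and set $c^-=c$. Otherwise call it *short* and set $c^+=c$. Post $v_1$ in any unused time. Finally, fix $c=c^-$.
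>
> **Earning phase** (time $s$ to $T/2$). At the start, after each sale, and every $1/n$ time units, compute
> $$w=\max_{q:\,U_u(q)>0}\Big(q-\frac{c}{U_u(q)}\Big).$$
> If $w>0$, post a maximizer. Otherwise, including when no $q$ qualifies, *halt* and run no more stages.
>
> After the last stage, post any price.

Below, "w.h.p." means with probability $1-O(n^{-2})$ given the history before the stage. Sections 4.4 and 4.5 construct $\hat T_c$ and prove the next lemma.

**Lemma 4.3 (Duration Test).** *W.h.p. the search finishes in time, every long $c$ has $T_c\ge T+\varepsilon(c)H$, and every short $c$ has $T_c\le T+3\varepsilon(c)H$.*

Since $T_n=0$, this lemma and Lemma 2.3(i) show that the chosen $c$ satisfies

$$T_c\le T+4\varepsilon H,\qquad\text{and either }\ c=c_{\min}\ \text{ or }\ T_c\ge T+\varepsilon H.\tag{4}$$

By a Chernoff bound, w.h.p. at most $3\rho$ customers visit during the learning phase.

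### 4.2 Earning at a Fixed Value of Time

Let $t$, $R$ and $J$ be the realized length, revenue and sales of the stage.

**Lemma 4.4 (Optimism).** *W.h.p., $R-ct\ge L_c^J-O(\rho\ell^3)$, and if the policy halts then $I_c(J)=0$.*

*Proof.* For a predictable weight $\chi_u\in[0,1]$, let $Z=\int\chi\,dJ$ and $A=\nu\int\chi_uN_u(X_u)\,du$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the processes $\exp(\pm s(Z-A)-s^2A)$ are supermartingales. By the maximal inequality and $|\nu-1|\le s$, with probability $1-O(n^{-10})$ we have at all times

$$\Big|Z-\int\chi_uN_u(X_u)\,du\Big|\lesssim sZ+\frac{\ell}{s}.\tag{5}$$

Apply (5) to the indicator that $q$ is posted in the earning phase. The error is then at most $\beta(m_q)$.

The key observation is that $N_u(q)+J_u$ is *non-decreasing* in $u$, whoever buys. Its average over past plays of $q$ therefore lies between $N(q)$ and its current value. This gives

$$N(q)-J_u\ \le\ U_u(q)\ \le\ N_u(q)+\min\{n,\,2\beta(m_q)/t_q\}.\tag{6}$$

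By the left inequality, $\max\{w,0\}\ge I_c(J_u)$ at every update. This proves the claim about halting.

Between updates, the posted price is $X=w+\chi$, where $\chi=c/U(X)\in(0,1]$. Summed over sales, the terms $w$ contribute at least $L_c^J-3\rho$. By (5), the terms $\chi$ contribute at least $\int\chi_uN_u(X_u)\,du-O(\rho\ell)$. By (6),

$$\chi_uN_u(X_u)\ge c-\min\{n,\,2\beta(m_X)/t_X\},$$

where $t_X$ is evaluated at the last update and so is at most $1/n$ out of date.

Over the time spent at $q$, the minimum integrates to at most $2+2\beta(m_q)\log(nT)$, with $m_q$ now the final count. Also $\sum_q\beta(m_q)\le\ell^2(\rho+kn/\rho)\lesssim\rho\ell^2$. Thus $R\ge L_c^J+c(t-s)-O(\rho\ell^3)$, and $cs\le\rho$. ∎

We must also show that the policy moves at the intended pace. For this we bound its revenue from above at every other value of time.

**Lemma 4.5 (Comparison with a Markdown).** *W.h.p., $R-c't\le L_{c'}^J+O(\rho\ell)$ for all $c'>0$.*

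*Proof.* We use two standard facts. First, counting processes with no common jumps and with continuous, unbounded compensators become independent unit-rate Poisson processes when each is time-changed by its compensator [Meyer, 1971]. Second, the empirical distribution function of $m$ i.i.d. variables has uniform error above $x$ with probability at most $2e^{-2mx^2}$ [Massart, 1990].

Fix $j$, and imagine that $v_j$ is posted forever after the stage. Consider a customer of type $i\le j$ who is present at the start of the stage. Record how long the price spends in $[v_j,v_i]$ before her first visit at such a price. By the first fact, these variables are i.i.d. exponentials of rate $\nu$.

Let $\mu_1,\dots,\mu_k$ be the realized times at the prices during the stage. Apply the second fact to each pair $i\le j$. W.h.p., for every $j$, the number of customers who made such a visit during the stage is

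$$\sum_{i\le j}n_i\big(1-e^{-\mu[i,j]}\big)\pm O\big(\sqrt{kn\ell}+n|\nu-1|\big).$$

This number bounds the sales at prices at least $v_j$, and for $j=k$ it equals $J$. Multiplying by $g_j$ and summing gives $R\le\mathrm{Rev}(\mu,N)+O(\rho\ell)$. The case $j=k$ shows that the markdown $\mu$ has expected sales at most $J+O(\rho\ell)$. Now apply Proposition 2.2 and $I_{c'}\le1$. ∎

**Lemma 4.6 (Pace).** *W.h.p., $|t-T_c^J|<\varepsilon H$.*

*Proof.* Lemmas 4.4 and 4.5, and (2) with $c$ and $c'$ exchanged, give

$$(c-c')t\le L^J_{c'}-L_c^J+O(\rho\ell^3)\le(c-c')T^J_{c'}+O(\rho\ell^3).$$

Take $c'=c(1\pm\varepsilon/\ell^2)$. Since $\tau_c$ is monotone in $c$, Lemma 2.3(i) and (4) give $|T^J_{c'}-T^J_c|\le|T_{c'}-T_c|\lesssim\varepsilon H/\ell$. Therefore

$$|t-T_c^J|\lesssim\frac{\varepsilon H}{\ell}+\frac{\rho\ell^5}{c\varepsilon}=\varepsilon H\,(\ell^{-1}+\ell^{-7}).\qquad∎$$

### 4.3 Summing over Stages

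*Proof of Proposition 4.2.* Let $N^\circ=(N-J)^+$. The demand curve at the end of the stage is at least $N^\circ$. The index of $N^\circ$ is $D\mapsto I_c(J+D)$, so the corresponding integrals are $L^\circ_c=L_c-L_c^J$ and $T_c^\circ=T_c-T_c^J$. By Proposition 2.2 and Lemma 4.4,

$$V(N,T)\le R+L_c^\circ+c(T-t)+O(\rho\ell^3).\tag{7}$$

*Case 1: the policy halts.* Then $L_c^\circ=0$ and $T_c=T_c^J<t+\varepsilon H$. By (4), $c=c_{\min}$, so $V(N,T)\le R+O(\rho\ell^{16})$.

*Case 2: $t=T/2$ and $T_c^\circ\le T/2$.* Lemma 4.6 gives $T_c<T+\varepsilon H$, so again $c=c_{\min}$. Also $V(N^\circ,T/2)\ge V(N^\circ,T_c^\circ)\ge L_c^\circ$.

*Case 3: $t=T/2$ and $T_c^\circ>T/2$.* By (4) and Lemma 4.6, $T_c^\circ-T/2\le5\varepsilon H$. Choose $c'>c$ with $T^\circ_{c'}=T/2$. Lemma 2.3(i) for $N^\circ$ gives $\log(c'/c)\le20\ell\varepsilon$. By Proposition 2.2 and (2),

$$V(N^\circ,T/2)=L^\circ_{c'}+\frac{c'T}2\ \ge\ L_c^\circ+\frac{cT}2-(c'-c)\Big(T_c^\circ-\frac T2\Big).$$

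The subtracted term is $O(\ell c\varepsilon^2H)=O(\rho\ell^{13})$.

In Cases 2 and 3, (7) therefore gives $V(N,T)\le R+V(N^\circ,T/2)+O(\rho\ell^{16})$. Sum over the $O(\ell)$ stages, using monotonicity of $V$ in $N$. Once $T<4s$, the remaining value is at most $4\rho$. The failure events cost $O(1)$ in total. ∎

It remains to prove Lemma 4.3. The search tests $O(\ell)$ values of $c$. Since $\varepsilon\le\ell^{-2}$, both implications of the lemma hold for any tested $c$ with

$$|\hat T_c-T_c|\le\tfrac14\varepsilon\,(T_c+H).\tag{8}$$

### 4.4 The Case of Few Prices

Let $a=k/s=\rho e^{-\lambda}$. Post each price once, for time $1/a$. Let $\hat N(q)$ be $a$ times the sales at $q$, capped at $n$. Use $\hat T_c=T_c(\hat N)$ for all tests.

*Proof of Lemma 4.3 with few prices.* Among the $N(q)$ customers who accept $q$, every buyer in the slot of $q$ visits in that slot. Everyone whose first visit of the stage is in that slot buys there. So the sales lie between two binomial variables, each with mean $N(q)(1-O(s))/a$. By Bernstein's inequality and $qN(q)\le M$, w.h.p.

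$$q|\hat N(q)-N(q)|\le\eta\quad\text{for all }q,\qquad\text{where }\eta\lesssim\sqrt{Ma\ell}+a\ell+sM.$$

Here $H\le\ell$, so $c\ge\rho\ell^{15}$ and $2\varepsilon H\le1$.

Suppose $c\ge Me^{-\lambda-2}$. Then $Ma\lesssim c\rho$ and $a^2\ell^2\le c\rho$. Also $s^2M^2\lesssim s^2nce^\lambda\le c\rho$, because $\rho e^\lambda\le n$. Hence $\ell\eta/c\lesssim\ell^{3/2}\sqrt{\rho/c}\le\varepsilon\ell^{-4}$, and Lemma 2.3(ii) gives (8).

Suppose $c<Me^{-\lambda-2}$. Then $M>\rho\ell^{15}$, so $\eta\le M/2$. By Lemma 2.3(i), both $T_c$ and $\hat T_c$ are at least $\log(M/(2c))\ge\lambda+1\ge T+2\varepsilon H$. So $c$ is called long, and correctly. ∎

### 4.5 Extending to All Rates

Now $\rho=n^{2/3}$. We can no longer afford to measure the whole demand curve accurately. Instead we write $T_c$ as a sum of local contributions and sample them.

**Probes.** To *probe* a real number $q$ to accuracy $\eta\ge\rho\ell^4$, post the smallest price that is at least $q$ for time $d=\ell^2n/\eta^2\le s$, and report the sales divided by $d$. If there is no such price, or if $\eta>n$, report $0$ at no cost.

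Given the past, the sales are $\mathrm{Bin}(N_u(q),1-e^{-\nu d})$. During the learning phase, $N(q)-3\rho\le N_u(q)\le N(q)$. By Bernstein's inequality, with probability $1-O(n^{-10})$ the report is within

$$O\big(\rho+\sqrt{n\ell/d}+\ell/d\big)\le\eta$$

of $N(q)$. At most $n$ probes of positive length fit in the phase, so w.h.p. all of them are accurate.

**Local contributions.** For real $w$, define

$$G(w)=\max\Big\{0,\ \max_{q>w}\Big(N(q)-\frac c{q-w}\Big)\Big\}.$$

It does not matter whether $q$ ranges over $\mathcal P$ or over the reals. Let $b(w)=q-w$ for the maximizer, and $b(w)=\infty$ if $G(w)=0$.

The function $G$ is continuous and piecewise smooth, with $G'=-c/b^2$. Terms with larger $q$ decrease more slowly in $w$, so $w+b(w)$ is non-decreasing. Thus $b$ falls at unit speed and jumps only upward.

In the positive quadrant, $G$ is the inverse of $I_c$, with the same maximizer. There $b=c/(N(q)-D)$, so $dw/b=|dD|/(N(q)-D)$. Hence

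$$T_c=\int_0^\infty\frac{dw}{b(w)} .$$

For $w\ge0$, the integrand vanishes unless $w<1$ and $c/n\le b(w)\le1$.

Fix a smooth $\psi\ge0$, supported in $[1/4,1]$, with $\sum_{j\in\mathbb Z}\psi(2^jx)=1$ for all $x>0$. A *scale* is a power of two $\delta\in[c/n,4]$. Its *windows* are the $P=\max\{1,1/\delta\}$ intervals $[i\delta,(i+1)\delta]$, $0\le i<P$. The *contribution* of a window is

$$\omega=\int_{\text{window}}\frac{\psi(b(w)/\delta)}{b(w)}\,dw=O(1).$$

There are $O(\ell)$ scales, and all contributions sum to $T_c$.

**Estimating one window.** Measure prices in units of $\delta$ from the left end of the window, and demand in units of $c/\delta$. In these *local units* the window is $[0,1]$, we have $c=1$, and $\omega=\int_0^1\psi(b)/b\,dw$. Call the window *live* if $b(w)\le3$ for some $w\in[-2,2]$.

For a power of two $h\le1/16$, probe each point of $h\mathbb Z\cap[-2,2+1/h]$ to accuracy $h$, in local units. This takes $O(h^{-2})$ probes. Define $\tilde G$ and $\tilde b$ from these points and reports, just as $G$ and $b$ were defined. They have the same continuity and monotonicity properties. Put $\omega^h=\int_0^1\psi(\tilde b)/\tilde b\,dw$.

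**Lemma 4.7 (Local Stability).** *If the probes are accurate, then $|\omega^h-\omega|\lesssim h$, and $\omega^h=\omega=0$ unless the window is live. Each scale has at most $3+20T_c$ live windows.*

*Proof.* We first show that, for $w\in[-2,2]$,

$$G(w+2h)-2h\le\tilde G(w)\le G(w-2h)+2h.\tag{9}$$

The upper bound follows from $\tilde G\le G+h$. For the lower bound, assume $G(w+2h)>0$ and let $q$ be its maximizer. If $q\le2+1/h$, round $q$ down to the grid. This does not lower $N$, and it leaves a distance from $w$ of at least $q-w-2h$. If $q>2+1/h$, use the last grid point, whose penalty term is at most $h$. In both cases the probe loses at most $h$.

Let $W$ and $\tilde W$ be the inverses of the increasing maps $w\mapsto w-G(w)$ and $w\mapsto w-\tilde G(w)$. Let $\mathcal U$ be the interval that $\tilde W$ maps onto $[0,1]$. By (9), $|W-\tilde W|\le2h$ on $\mathcal U$.

We have $W'=b^2/(1+b^2)$, evaluated at $W$. This is an increasing, $1$-Lipschitz function of $b$ with values in $[0,1]$. Since $b$ falls at unit speed, the downward variation of $W'$ on $\mathcal U$ is at most the length of $W(\mathcal U)$, which is at most $2$. So its total variation is at most $5$. The same holds for $\tilde W'$.

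Define a smooth function on $[0,1]$ by $\Phi(y)=y\psi(b)/b$, where $y=b^2/(1+b^2)$. Changing variables gives

$$\omega^h=\int_{\mathcal U}\Phi(\tilde W'),\qquad\omega=\int_{\mathcal U}\Phi(W')+O(h).$$

The two integrals differ by $\int_{\mathcal U}\Xi\cdot(W-\tilde W)'$, where $\Xi=\int_0^1\Phi'(xW'+(1-x)\tilde W')\,dx$. The supremum and total variation of $\Xi$ are $O(1)$. Integration by parts bounds the difference by $O(h)$.

Suppose the window is not live. Then $\omega=0$ and $|G'|\le1/9$ on $[-2,2]$. If $\tilde b(w)\le1$ for some $w\in[0,1]$, then

$$\tilde G(w-1)-\tilde G(w)\ge\int_0^1\frac{dx}{(1+x)^2}=\frac12 .$$

But (9) bounds this drop by $(1+4h)/9+4h<1/2$. So $\omega^h=0$.

Finally, $b(w)\le3$ implies $b\le4$ on $[w-1,w]$. So a live window has $\int_{-3}^2dw/b\ge1/4$. This integral is unchanged by the choice of units. Except for the first three windows, its range lies in the original half-line $w\ge0$, and these ranges overlap at most five times. ∎

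**Sampling the windows.** Fix a scale. Let $\varepsilon_0=\varepsilon/\ell^4$ and $Q=\min\{P,H\}$. Let $h_*$ be the power of two in $[\varepsilon_0H/Q,\,2\varepsilon_0H/Q)$. If $h_*>1/16$, estimate the total contribution of the scale by $0$.

Otherwise, use the $O(\ell)$ levels $h=1/16,1/32,\dots,h_*$, with probabilities

$$p_h=\min\Big\{1,\frac{h^2}{h_*^2Q}\Big\}.$$

Set $p_{1/8}=1$ and $\omega^{1/8}=0$, and let $\mathcal A_{1/8}$ contain all windows. At level $h$, form $\mathcal A_h$ by keeping each member of $\mathcal A_{2h}$ independently with probability $p_h/p_{2h}$. Then compute $\omega^h$ for the kept windows. The estimate for the scale is

$$\sum_h\frac1{p_h}\sum_{\mathcal A_h}\big(\omega^h-\omega^{2h}\big),\tag{10}$$

where $\omega^{2h}$ is the value already computed at the previous level. Let $\hat T_c$ be the sum of these estimates over scales.

*Proof of Lemma 4.3 in the general setting.* By Lemma 4.7, a scale has at most $\Lambda=20Q(T_c+H)/H$ live windows. Note that $\Lambda\ge Q$, $p_h\ge1/Q$ and $h_*\Lambda\lesssim\varepsilon_0(T_c+H)$. By Chernoff bounds, w.h.p. every $\mathcal A_h$ contains $O(\ell p_hP)$ windows, of which $O(\ell p_h\Lambda)$ are live.

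*Time.* We have $Q\delta\le P\delta\le4$ and $\varepsilon_0^2Hc=\rho\ell^4$. The accuracy requested at level $h$ is $hc/\delta\ge\varepsilon_0Hc/4\ge\rho\ell^4$, as probes require. One level takes time of order at most

$$\ell p_hP\cdot h^{-2}\cdot\frac{\ell^2n\delta^2}{h^2c^2}\ \le\ \frac{\ell^3nP\delta^2}{Qh_*^4c^2}\ \le\ \frac{\ell^3n\,(P\delta)(Q\delta)\,Q^2}{\varepsilon_0^4H^4c^2}\ \lesssim\ \frac{\ell^3n}{(\rho\ell^4)^2}=\frac{s}{\ell^{5}}.$$

There are $O(\ell^3)$ combinations of test, scale and level, so the search finishes in time.

*Accuracy.* A skipped scale has error $O(\Lambda)=O(h_*\Lambda)$. For any other scale, let $Y_h$ be the part of (10) from levels at least $h$, plus $p_h^{-1}\sum_{\mathcal A_h}(\omega-\omega^h)$. Then $Y_{1/8}$ is the true total, and $Y_{h_*}$ is within $O(\ell h_*\Lambda)$ of (10). Moreover,

$$Y_h-Y_{2h}=\sum_{\mathcal A_{2h}}(\omega-\omega^{2h})\Big(\frac{\mathbf 1\{\text{kept}\}}{p_h}-\frac1{p_{2h}}\Big).$$

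This is zero if $p_h=1$. Otherwise, condition on everything before $\mathcal A_h$ is drawn. The terms are then independent and centered, and they vanish on windows that are not live. Each is $O(h/p_h)=O(h_*\Lambda)$. Their total variance is $O(\ell h^2\Lambda/p_h)=O(\ell h_*^2\Lambda^2)$.

Bernstein's inequality gives $|Y_h-Y_{2h}|\lesssim\ell h_*\Lambda$ with probability $1-O(n^{-10})$. Summing over levels and scales,

$$|\hat T_c-T_c|\lesssim\ell^3\varepsilon_0(T_c+H)=\frac{\varepsilon}{\ell}(T_c+H),$$

which implies (8). ∎

## 5 Lower-Bounding the Regret

**Theorem 5.1 (Screening Lower Bound).** *Let $\lambda\ge8$. Suppose that either $k\ge\lambda$, or $k\ge4$ and $\lambda\le\frac13\log n$. There is a set of $k$ prices on which every policy, even one that knows $\lambda$, has regret*

$$\Omega\big(\min\{\sqrt{ne^\lambda},\ n^{2/3},\ n/\lambda\}\big).$$

We construct two valuation distributions that differ only below a large group of customers. They call for different amounts of time at the top prices, and telling them apart early is costly.

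### 5.1 Two Distributions

The parameters are an odd integer $r$, a real $m>0$ with $rm\le n/100$, and $\epsilon\in(0,1/2]$. We require $\epsilon=1/2$ if $r>1$.

There are $2r+2$ prices, from $v_1=1$ to $v_{2r+2}=0$. Consecutive prices differ by $g=1/(3r)$, except that $g_{r+1}=1/3$. (Replacing the price $0$ by a tiny $\zeta>0$ changes revenues by at most $n\zeta$.)

Under distribution $\theta\in\{0,1\}$, valuations are i.i.d., with the following expected type counts $n_j$.

* **Top types:** $n_j=m$ for $j\le r$.
* **The screen:** $n_{r+1}=n/4$.
* **Hidden types:** $n_{r+1+i}=m\mu_i$ for $1\le i\le r$, where $\mu_i=1+(-1)^i\theta\epsilon$.
* **The rest** have valuation $0$.

The two expected demand curves differ by at most $\epsilon m$ everywhere.

For $x\ge4$, let $c=mg/x$. Put $a_0=0$ and $a_{2r+1}=c/g$. For $1\le j\le2r$, define $a_j>0$ by

$$\frac c{a_j}-\frac c{a_j+n_{j+1}}=g_j.\tag{11}$$

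Consider the markdown with $t_j^*=\log((a_{j-1}+n_j)/a_j)$ for $j\le2r+1$, and no time at price $0$. Since $a_j\le c/g_j$, we have $t_j^*\ge\log(n_jg_j/c)>0$. In particular, $t^*_{r+1}\ge3$. As in (3), the length of this markdown is

$$\mathcal T_\theta(x)=\log x+(r-1)f(x)+f\Big(\frac{nx}{4m}\Big)+f(rx\mu_1)+\sum_{i=2}^rf(x\mu_i).$$

Section 5.3 chooses the parameters so that $\mathcal T_0(x_0)=\lambda$ for some $x_0\in[4,4e^9]$. Define $x_1$ by $\mathcal T_1(x_1)=\lambda$. Let $t^*_{\theta}$ be the markdown for distribution $\theta$ at $x=x_\theta$.

**Lemma 5.2 (Separation).** *For $1\le j\le\max\{1,r-1\}$, we have $t^*_{\theta,j}=O(1)$ and $t^*_{1,j}-t^*_{0,j}\gtrsim\epsilon$.*

*Proof.* The function $f$ is strictly concave, and $1/2\le yf'(y)\le1$ for $y\ge2$. In $\mathcal T_0(x_0)-\mathcal T_1(x_0)$, the term with $\mu_1$ contributes at least $\epsilon/2$. The other hidden types form $(r-1)/2$ pairs, each contributing $2f(x_0)-f(x_0/2)-f(3x_0/2)\gtrsim1$. So the difference is $\gtrsim\epsilon r$.

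Since $d\mathcal T_1/d\log x\le2r+1$, we get $\log(x_1/x_0)\gtrsim\epsilon$. Also $x_1\le2x_0$, because $\mathcal T_1(2x)\ge\mathcal T_0(x)$.

For $2\le j\le r-1$, we have $t^*_j=f(x)$. For $j=1$, we have $t_1^*=\log(m/a_1)$, where $a_1(a_1+n_2)=mn_2/x$. In both cases, $t^*_j$ depends on $\theta$ only through $x$, is at most $\log(2x)$, and has derivative at least $1/2$ in $\log x$. ∎

### 5.2 The Cost of Seeing Past the Screen

For a deterministic path $X$, let $\mathrm{Loss}_\theta(X)$ be the expected revenue of $t_\theta^*$ minus that of $X$, under distribution $\theta$.

Call a price *low* if it is below $v_{r+1}$, and fix $s_0\in(0,1/2]$. Let $\sigma$ be the first time at which one of the following happens:

* the time spent at prices at most $v_{r+1}$ reaches $1$;
* the time spent at low prices reaches $s_0$;
* the horizon ends.

**Lemma 5.3 (Early Commitment).** *There are nonnegative functions $B_0,B_1$ of the path up to $\sigma$ such that $\mathrm{Loss}_\theta\ge B_\theta$ and $B_0+B_1\gtrsim\min\{ns_0,\epsilon^2m\}$.*

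*Proof.* Fix $\theta$. For $j\le2r+1$, differentiating (1) gives

$$\partial_j\mathrm{Rev}(t^*)=\Big(\sum_{i\le j}n_ie^{-t^*[i,j]}\Big)\Big(\sum_{i\ge j}g_ie^{-t^*[j+1,i]}\Big).$$

The first factor equals $a_j$, by forward induction. The second equals $c/a_j$, by backward induction using (11). So all these derivatives equal $c$, while the derivative for price $0$ is zero.

Let $X$ spend time $t_j$ at $v_j$. Let $d_j$ be the probability that a type-$j$ customer visits at price $v_j$ but has already bought at a lower price. The revenue of $X$ is at most $\mathrm{Rev}(t)-\sum_jn_jg_jd_j$.

Expand $\mathrm{Rev}(t^*)-\mathrm{Rev}(t)$ around $t^*$. The first-order term is $ct_{2r+2}\ge0$, and the remainder of each summand in (1) is nonnegative. Keeping only the summands with $i=j$ gives

$$\mathrm{Loss}_\theta\ge\sum_jn_jg_j\Big(e^{-t_j^*}\phi(t_j-t_j^*)+d_j\Big),\qquad\phi(y)=e^{-y}-1+y\ge0.\tag{12}$$

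Let $t_j^-$ be the time at $v_j$ before $\sigma$, and $o_j$ the time below $v_j$ before $\sigma$. Visits in disjoint sets of times are independent, so

$$d_j\ge e^{-t_j^-}\big(1-e^{-o_j}\big)\big(1-e^{-(t_j-t_j^-)}\big).\tag{13}$$

*Suppose the first stopping condition holds at $\sigma$.* Take $j$ as in Lemma 5.2, so that $o_j\ge1$, and put $\xi=t_j^--t_j^*$. If $|t_j-t_j^*|\ge|\xi|/2$, then $e^{-t_j^*}\phi(t_j-t^*_j)\gtrsim\min\{1,\xi^2\}$. Otherwise $\xi<0$ and $t_j-t_j^-\ge|\xi|/2$, and (13) gives $d_j\gtrsim\min\{1,\xi^2\}$. So we may take $B_\theta$ to be a constant times

$$mg\sum_{j\le\max\{1,r-1\}}\min\big\{1,(t_j^--t^*_{\theta,j})^2\big\}.$$

By Lemma 5.2, $B_0+B_1\gtrsim mgr\epsilon^2\asymp\epsilon^2m$.

*Suppose it does not.* Consider the screen, $j=r+1$, for which $n_jg_j=n/12$ and $t_j^-\le1$. If $t_j\le2$, then $y=t^*_j-t_j\ge1$, and

$$e^{-t_j^*}\phi(-y)=e^{-t_j}\big(1-(1+y)e^{-y}\big)\gtrsim1.$$

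If $t_j>2$, the horizon did not end at $\sigma$. Then $o_j=s_0$, and (13) gives $d_j\gtrsim s_0$. Either way, we may take $B_\theta\asymp ns_0$. ∎

**Proposition 5.4 (Two-Point Bound).** *On these prices, every policy has regret $\gtrsim\min\{n^2/(\epsilon m)^2,\ \epsilon^2m\}$.*

*Proof.* Until a given customer buys, the price path is the one generated by the other $n-1$ customers alone. That path is independent of her valuation and her visits. Also, the benchmark for the realized valuations is at least the revenue of $t^*_\theta$ on them. By symmetry, the regret is at least $\mathbb E_\theta[\mathrm{Loss}_\theta(X)]$, where $X$ is the path that the policy generates when only $n-1$ customers are active.

In that market, let $e_j(u)$ be the time spent at prices at most $v_j$ up to time $u$. Given the sales history, the remaining customers have i.i.d. types, with probabilities proportional to $n_j\exp(-e_j(u))$. So sales have intensity $\alpha_\theta=(n-1-J_u)A_\theta/Z_\theta$, where

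$$A_\theta=\sum_{j:\,v_j\ge X_u}n_j\exp(-e_j(u)),\qquad Z_\theta=\sum_jn_j\exp(-e_j(u)).$$

Before $\sigma$, the screen ensures that $Z_\theta\ge n/(4e)$, and that $A_\theta\ge n/(4e)$ at low prices. The differences between the two sets of counts are supported below the screen. They sum to zero, and their partial sums are at most $\epsilon m$ in absolute value. On those types, the weights $\exp(-e_j(u))$ are monotone and lie in $[1-s_0,1]$. Summation by parts gives

$$|Z_1-Z_0|\le\epsilon ms_0,\qquad|A_1-A_0|\le\epsilon m\,\mathbf 1\{X_u\text{ is low}\}.$$

Hence $\alpha_1/\alpha_0=1+O(\epsilon m/n)$ at low prices, and $\alpha_1/\alpha_0=1+O(\epsilon ms_0/n)$ elsewhere. The two intensities vanish together, and their ratio is otherwise in $[1/2,2]$.

Under distribution $0$, the expected number of sales before $\sigma$ is at most $ns_0$ at low prices and at most $n$ overall. By the likelihood formula for point processes, the relative entropy between the two laws of the history up to $\sigma$ is

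$$\mathbb E_0\int_0^\sigma\Big(\alpha_0\log\frac{\alpha_0}{\alpha_1}-\alpha_0+\alpha_1\Big)du\ \lesssim\ \mathbb E_0\int_0^\sigma\alpha_0\Big(\frac{\alpha_1}{\alpha_0}-1\Big)^2du\ \lesssim\ \frac{s_0(\epsilon m)^2}{n}.$$

Take $s_0=\min\{1/2,\ \kappa n/(\epsilon m)^2\}$ for a small absolute constant $\kappa$. By Pinsker's inequality, the total variation distance is at most $1/2$. Lemma 5.3 then gives $\mathbb E_0B_0+\mathbb E_1B_1\gtrsim\min\{ns_0,\epsilon^2m\}$, which is the claim. ∎

### 5.3 Choosing the Parameters

*Proof of Theorem 5.1.* Let $m_*=\min\{n^{2/3},n/\lambda\}/100$, and write

$$F(r,m)=\mathcal T_0(4)=\log4+(2r-2)f(4)+f(n/m)+f(4r).$$

We use $\log y\le f(y)\le\log(y+2)$. It gives $F(1,n/100)<8$, and $F(r,m)\ge2r+2$ for $m\le n/100$.

*Suppose $\lambda\le F(1,m_*)$.* This includes all $\lambda\le\frac13\log n$. Take $r=1$, so there are four prices. Choose $m\in[m_*,n/100]$ with $F(1,m)=\lambda$. Then $x_0=4$ and $m\asymp ne^{-\lambda}$. Take

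$$\epsilon=\tfrac12\min\big\{1,(n^{2/3}/m)^{3/4}\big\}.$$

If $m\ge n^{2/3}$, Proposition 5.4 gives regret $\gtrsim n/\sqrt m\asymp\sqrt{ne^\lambda}$. Otherwise it gives regret $\gtrsim m\ge m_*$.

*Suppose $\lambda>F(1,m_*)$.* Take $m=m_*$, $\epsilon=1/2$, and the largest odd $r$ with $F(r,m)\le\lambda$. Then $2r+2\le\lambda$ and $rm\le n/100$. Also

$$\lambda-F(r,m)<F(r+2,m)-F(r,m)\le4f(4)+\log3<9.$$

Since $d\mathcal T_0/d\log x\ge1$, we get $x_0\in[4,4e^9]$. As $m\le n^{2/3}$, Proposition 5.4 gives regret $\gtrsim m_*$.

Finally, add arbitrary prices in $(0,1)$, with no customers, to reach $k$ prices. Posting an added price produces the same sales as posting the next original price above it, and no more revenue. So the bound persists. ∎

## 6 Future Work

1. **Dependence on $k$.** We do not prove that the factor $\sqrt k$ is necessary when $\lambda<\frac13\log n$. For larger rates, our lower bound does not cover $k<\lambda$. It also leaves out $\lambda<8$.
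2. **Full adaptation to $\lambda$.** Theorem 4.1(b) is optimal in the worst case over $\lambda$, up to logarithmic factors. Can all three terms of Theorem 4.1(a) be attained without knowing the rate?
3. **Logarithmic factors.** We have not optimized the exponent $17$, and the constants are too large for practical market sizes.

## References

[Agrawal et al., 2021] Agrawal, S., Yin, S., and Zeevi, A. Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256.

[Badanidiyuru et al., 2018] Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *Journal of the ACM*, 65(3).

[Cui et al., 2023a] Cui, T., Jia, S., and Lavastida, T. From stream to pool: Dynamic pricing beyond i.i.d. arrivals. Original version of arXiv:2310.19220.

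[Cui et al., 2023b] Cui, T., Jia, S., and Lavastida, T. From stream to pool: Pricing under the law of diminishing marginal utility. Revised version of arXiv:2310.19220.

[Gallego and van Ryzin, 1994] Gallego, G. and van Ryzin, G. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020.

[Giles, 2008] Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617.

[Jasin and Kumar, 2012] Jasin, S. and Kumar, S. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2):313–345.

[Kleinberg and Leighton, 2003] Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, pages 594–605.

[Massart, 1990] Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283.

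[Meyer, 1971] Meyer, P.-A. Démonstration simplifiée d'un théorème de Knight. In *Séminaire de Probabilités V*, pages 191–195.
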